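# A Short Proof That the Disk-Covering Method Is Fast Converging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Disk-Covering Method estimates an evolutionary tree by building trees on overlapping sets of closely related species and merging them. Huson, Nettles, and Warnow proved that its exact form, with the Buneman Tree as base method, is fast converging under the Jukes–Cantor model. For binary trees whose edge lengths lie between fixed positive bounds, sequences of polynomial length always suffice for complete accuracy with high probability, and polylogarithmic length suffices for almost all topologies under the uniform distribution. We give a short, self-contained proof for the same algorithm, with the same tolerance for errors in the estimated distances. The main simplification is that the merging step needs no structural analysis of its own: an ambiguous merger would produce two trees with the same short quartets, and short quartets determine the tree.

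**Key words:** phylogenetic trees, fast convergence, Jukes–Cantor model, quartets, supertrees, chordal graphs.

## 1. INTRODUCTION

DNA sequences sampled from living species carry a record of the tree along which those species diverged. The record is noisy, and the noise in an estimated distance grows exponentially with the distance. Since the available sequences are of limited length, it matters how quickly the length that a reconstruction method requires grows with the number $n$ of species. A method is *fast converging* if polynomial length suffices once upper and lower bounds on the edge lengths are fixed.

Huson, Nettles, and Warnow (1999), cited below as HNW, introduced the Disk-Covering Method (DCM) and proved that one instance of it, DCM–Buneman, is fast converging for the Jukes–Cantor model. The method tries every distance threshold. For each, it covers the species by the cliques of a triangulated graph, computes a tree on each clique, and merges these trees. It returns the most resolved result. One must therefore show that some threshold gives the true tree, and that no larger threshold gives a fully resolved false tree.

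HNW treat these two claims separately. For the second, they quote the theorem of Erdős *et al.* (1999a) that short quartets determine a tree. The first is the hard part of their proof, because they must exclude *collisions*, in which a merger cannot tell where a leaf belongs. They isolate the region of the true tree in which a collision would occur, assert by a further induction that the short quartet graph is connected on that region, and apply a theorem about paths in elimination orderings.

We observe that the uniqueness theorem settles both claims. In a triangulated graph, any partial tree that is correct on the cliques can be extended to a full tree that is correct on the cliques. Only one such full tree exists, so there was never a choice to make. This one-paragraph argument (Lemma 7) replaces the whole collision analysis. We also give short direct proofs of the facts that HNW import, namely the uniqueness theorem, the error bound for short distances, and the bounds on the depth of a tree.

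The outcome is the full theorem of HNW, with explicit constants. If the model tree is binary and its edge lengths lie in $[f,g]$, with $f>0$ and $g$ fixed, then exact DCM–Buneman recovers it with high probability from sequences of length $O(n^{8g}\log n)$. For all but a fraction $16/n$ of the topologies, length $O((\log n)^{8g+1})$ suffices. Like the original theorem, this concerns sequence length and not running time.

Section 2 sets up the model and proves the estimates we need. Section 3 describes DCM–Buneman and proves the theorem. Section 4 discusses related work and the origins of the arguments.

## 2. BASICS

### 2.1. Trees and the model

Trees are unrooted and leaf-labeled, and have no vertices of degree two. A tree is *binary* if its internal vertices have degree three. The restriction $U|X$ of a tree $U$ to a set $X$ of leaves is the subtree spanning $X$, with vertices of degree two suppressed. Two trees *agree on* $X$ if their restrictions to $X$ are equal. A *quartet* is a set of four leaves. A tree *resolves* a quartet as $ab|cd$ if some edge separates $a,b$ from $c,d$.

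Throughout, the model tree $T$ is a binary tree on $S=\{1,\dots,n\}$, where $n\ge4$, with edge lengths $0<f\le\lambda_e\le g$. (If a rooted model has a root of degree two, suppress it and replace $g$ by $2g$.) Let $\lambda_{ij}$ be the length of the path from $i$ to $j$. The *diameter* of a quartet is the largest of its six $\lambda$-distances. We use the classical *four-point condition* (Buneman, 1971): for any leaves $x,y,z,r$, not necessarily distinct,

$$\lambda_{yz}+\lambda_{xr}\le\max(\lambda_{xy}+\lambda_{zr},\ \lambda_{xz}+\lambda_{yr}).\tag{1}$$

In the model of Jukes and Cantor (1969), $k$ sites evolve independently and identically away from a root. On edge $e$ a site undergoes a Poisson number of mutations with mean $\lambda_e$, each to a uniformly chosen different nucleotide. Equivalently, the site is redrawn uniformly from all four nucleotides at rate $4/3$. Two leaves match if there is no redraw on the path between them, and otherwise match with probability $1/4$. Hence $i$ and $j$ differ at a given site with probability $\frac34(1-\theta_{ij})$, where $\theta_{ij}=e^{-4\lambda_{ij}/3}$.

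**Definition 1.** *A method is* **fast converging** *if for all $0<f\le g$ and $\delta>0$ there is a polynomial $P$ such that, for every model tree as above, the method returns $T$ with probability at least $1-\delta$ whenever $k\ge P(n)$.*

### 2.2. Estimating short distances

Write the fraction of sites at which $i$ and $j$ differ as $\frac34(1-\hat\theta_{ij})$. The Jukes–Cantor distance is $d_{ij}=-\frac34\ln\hat\theta_{ij}$, with $d_{ij}=\infty$ if $\hat\theta_{ij}\le0$. Following HNW, let

$$\varepsilon(R)=\max\{|d_{ij}-\lambda_{ij}| : \min(d_{ij},\lambda_{ij})\le R\}.$$

**Lemma 1.** *Let $R\ge0$ and $0<\delta<1$. If $k\ge e^{8R/3}(1-e^{-2f/3})^{-2}\ln(n^2/\delta)$, then $\varepsilon(R)<f/2$ with probability at least $1-\delta$.*

**Proof.** Put $\eta=e^{-4R/3}(1-e^{-2f/3})$. By the inequality of Hoeffding (1963), an average of $k$ independent $\{0,1\}$-variables deviates from its mean by at least $s$ with probability at most $2e^{-2ks^2}$. Take $s=3\eta/4$ and sum over pairs. With probability at least $1-n^2e^{-k\eta^2}\ge1-\delta$, we have $|\hat\theta_{ij}-\theta_{ij}|<\eta$ for all $i,j$.

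Suppose this holds and $\min(d_{ij},\lambda_{ij})\le R$. Then the larger of $\theta_{ij},\hat\theta_{ij}$ is some $M\ge e^{-4R/3}$, and the smaller exceeds $M-\eta\ge Me^{-2f/3}$. Taking logarithms gives $|d_{ij}-\lambda_{ij}|<f/2$. ∎

### 2.3. The Buneman Tree

The *Four-Point Method* (FPM) resolves $\{i,j,l,m\}$ as $ij|lm$ if $d_{ij}+d_{lm}$ is strictly smaller than both $d_{il}+d_{jm}$ and $d_{im}+d_{jl}$. If no sum is strictly smallest, it leaves the quartet unresolved. We call the FPM *correct* on a quartet if it resolves that quartet as $T$ does.

**Lemma 2.** *The FPM is correct on any quartet whose six pairs satisfy $|d_{ij}-\lambda_{ij}|<f/2$.*

**Proof.** Under $\lambda$, the sum for the true resolution is smaller than each of the other two by at least $2f$. Passing to $d$ changes each sum by less than $f$. ∎

The *Buneman Tree* on $K\subseteq S$ is the unique most resolved tree on $K$ all of whose resolved quartets are resolved in the same way by the FPM (Buneman, 1971). In particular, if the FPM is correct on every quartet in $K$, then the Buneman Tree is $T|K$.

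### 2.4. The width of a tree

**Definition 2.** *Deleting the two ends of an internal edge leaves four subtrees. A quartet* **surrounds** *the edge if it has one leaf in each. The* **width** *$W$ of $T$ is the least number such that every internal edge is surrounded by a quartet of diameter at most $W$. A quartet is* **narrow** *if its diameter is at most $W$.*

Choosing a nearest leaf in each of the four subtrees gives a *short quartet* in the sense of HNW. This choice minimizes all six distances at once, so $W$ is exactly their $\lambda$-width.

To bound $W$, hang $T$ from the leaf $n$. What lies below $n$ is a rooted binary tree with $n-1$ leaves. Let $h$ be the least integer such that each of its vertices has a descendant leaf within $h$ edges.

**Lemma 3.** *We have $W\le(2h+4)g$ and $2^h<n$. Moreover, $2^h<4\log_2n$ for all but a fraction $16/n$ of the binary trees on $S$.*

**Proof.** Let $uv$ be an internal edge, with $u$ above $v$. Three of the four subtrees around it hang downward, and each of these has a leaf within $h+1$ edges of $u$ or $v$. The parent of $u$ either is the leaf $n$ or has another child, so the fourth subtree has a leaf within $h+2$ edges of $u$. These four leaves are pairwise within $2h+4$ edges, which bounds $W$. Some vertex has only internal vertices in the $h$ levels that begin with itself. It has at least $2^h$ descendant leaves, so $2^h<n$.

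For the last claim put $N=n-1$. Each labeled tree has $2^{N-1}$ ways of ordering the children of its vertices, and each ordered shape has $N!$ labelings. We may therefore count ordered shapes instead. Their number is the Catalan number

$$\frac1N\binom{2N-2}{N-1}\ge\frac{4^{N-1}}{2N^2}.$$

A shape is determined by $2N-1$ bits that list its vertices in preorder as internal or leaf. Let $r$ be the least integer with $2^r\ge4\log_2n$. If $h\ge r$, then some vertex $v$ begins $r$ full levels of internal vertices, $2^r-1$ in all. Once the preorder position of $v$ is given, their bits can be omitted, since a decoder rebuilding the tree in preorder knows when it has reached one of them. So at most $2N\cdot2^{2N-2^r}$ shapes have $h\ge r$. This is a fraction at most $16N^3\,2^{-2^r}\le16/n$ of all shapes. The others have $2^h\le2^{r-1}<4\log_2n$. ∎

## 3. DCM–BUNEMAN AND ITS CONVERGENCE

The method of HNW has two phases. Phase I computes a candidate $T_q$ for each entry $q$ of the matrix $d$, and Phase II chooses among the candidates.

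### 3.1. Phase I

#### 3.1.1. Triangulated graphs

A graph is *triangulated* if every cycle of length at least four has a chord. Such a graph has a *simplicial elimination ordering* $v_1,\dots,v_n$, in which the later neighbors of each vertex form a clique (Golumbic, 1980). Given such an ordering, write $V_i=\{v_i,\dots,v_n\}$, let $X_i$ be the set of neighbors of $v_i$ in $V_{i+1}$, and put $C_i=X_i\cup\{v_i\}$. Note that a clique whose first vertex is $v_i$ lies in $C_i$.

The *threshold graph* $\mathrm{Thresh}(d,q)$ has vertex set $S$ and joins distinct $i,j$ when $d_{ij}\le q$.

**Lemma 4.** *For every $q$, the graph $\mathrm{Thresh}(\lambda,q)$ is triangulated.*

**Proof.** Fix a leaf $r$. On a cycle of length at least four, let $x$ be a vertex maximizing $\lambda_{xr}$, and let $y,z$ be its neighbors on the cycle. The right side of (1) is at most $q+\lambda_{xr}$. Hence $\lambda_{yz}\le q$, and $yz$ is a chord. ∎

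#### 3.1.2. Building $T_q$

1. Extend $\mathrm{Thresh}(d,q)$ to a triangulated graph $G_q$, making the largest value $d_{ij}$ on an added edge as small as possible.
2. Compute the Buneman Tree of each maximal clique of $G_q$.
3. Take a simplicial elimination ordering of $G_q$. For each $i$, choose a maximal clique containing $C_i$, and let $t_i$ be the restriction of its Buneman Tree to $C_i$.
4. Let $U_{n-2}$ be the unique tree on the three leaves $V_{n-2}$. For $i=n-3,\dots,1$, let $U_i$ be the strict consensus merger of $U_{i+1}$ and $t_i$. Set $T_q=U_1$.

If $G_q$ is disconnected, its components are treated separately and $T_q$ is a forest. All choices left open above may be made arbitrarily.

#### 3.1.3. The strict consensus merger

The merger takes a tree $U$ on a set $V$ with $|V|\ge3$, and a tree $t$ on $X\cup\{v\}$, where $X\subseteq V$ and $v\notin V$. It first contracts a minimum set of edges in each so that they agree on $X$. The common restriction is the *backbone*. It then attaches $v$ and the remaining pieces of $U$ to the backbone, at the places they occupy in the contracted trees.

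A *collision* occurs when $v$ and a piece of $U$ attach to the same backbone edge. One may then place $v$ anywhere among those pieces, or attach them all at one vertex as in Warnow (2018). Our proof covers either convention.

When $U$ and $t$ are binary, call an edge of $U$ *admissible* if attaching $v$ to its midpoint gives a tree whose restriction to $X\cup\{v\}$ is $t$. We need only the following two facts.

**Lemma 5.**

*(a) If the merged tree resolves a quartet contained in the leaf set of one input, then that input resolves it in the same way.*

*(b) If $U$ and $t$ are binary and agree on $X$, then there is an admissible edge. If there is only one, then $|X|\ge3$, there is no collision, and the merger attaches $v$ to that edge.*

**Proof.** By construction, the merged tree restricts on the leaf set of either input to a contraction of that input. This gives (a).

In (b), no edge is contracted in forming the backbone. If $|X|\le2$, then all edges of $U$ are admissible, and there are at least three. Otherwise $t$ attaches $v$ to a backbone edge. This edge represents a path in $U$, and every edge of the path is admissible. If the path is a single edge, no piece of $U$ hangs from it, and the merger puts $v$ there. ∎

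#### 3.1.4. When $T_q$ is the true tree

We first prove the uniqueness theorem of Erdős *et al.* (1999a), in a form suited to induction.

**Lemma 6.** *Let $B$ be a binary tree with at least three leaves and positive edge lengths, in which every internal edge is surrounded by a quartet of diameter at most $w$. If a binary tree $U$ on the same leaves agrees with $B$ on all quartets of diameter at most $w$, then $U=B$.*

**Proof.** We use induction on the number of leaves, the case of three being trivial. Choose leaves $a,b$ with a common neighbor $u$ in $B$, named so that $a$ is at least as close to $u$ as $b$ is. Let $v$ be the third neighbor of $u$. Let $B'$ be the restriction of $B$ to the leaves other than $b$, with the inherited distances.

The internal edges of $B'$ are those of $B$ other than $uv$. Around each of them, $a$ and $b$ lie in the same subtree, and replacing $b$ by $a$ in a surrounding quartet increases no distance. So $B'$ satisfies the hypothesis. By induction, $U$ is obtained from $B'$ by attaching $b$ to some edge.

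The edge $uv$ is surrounded in $B$ by a quartet $\{a,b,x,y\}$ of diameter at most $w$, so $U$ resolves this quartet as $ab|xy$. In $B'$, the paths among $a,x,y$ meet at $v$. Thus $b$ attaches within the branch at $v$ that contains $a$. That branch is the single edge $av$, so $U=B$. ∎

In particular, $T$ is the only binary tree on $S$ that agrees with $T$ on all narrow quartets. We now show that this fact by itself excludes collisions.

**Lemma 7.** *Let $G$ be a triangulated graph on $S$ in which every narrow quartet is a clique, and fix any simplicial elimination ordering. For each $i\le n-3$, we have $|X_i|\ge3$, and the merger of $T|V_{i+1}$ with $T|C_i$ is $T|V_i$.*

**Proof.** Call a binary tree on $V_i$ *faithful* if it agrees with $T$ on every clique contained in $V_i$. A faithful tree on $V_{i+1}$ agrees with $T$ on the clique $X_i$, so by Lemma 5(b) it has an edge admissible for $T|C_i$. Attaching $v_i$ to any such edge gives a faithful tree on $V_i$, because each clique in $V_i$ lies in $V_{i+1}$ or in $C_i$. Repeating this, every faithful tree extends to a faithful tree on $S$, which is $T$ by Lemma 6. Hence $T|V_i$ is the only faithful tree on $V_i$. So every admissible edge of $T|V_{i+1}$ yields $T|V_i$. Different edges yield different trees, so there is only one admissible edge, and Lemma 5(b) completes the proof. ∎

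Since $|X_i|\ge3$ for all $i\le n-3$, such a graph is connected and its last four vertices form a clique. For these graphs, then, it makes no difference whether Step 4 starts from three leaves or from $t_{n-3}$.

**Theorem 1.** *Suppose that every narrow quartet is a clique of $G_q$.*

*(a) If the FPM is correct on every four-vertex clique of $G_q$, then $T_q=T$.*

*(b) If the FPM is correct on every narrow quartet and $T_q$ is binary, then $T_q=T$.*

**Proof.** (a) Each Buneman Tree in Step 2 is a restriction of $T$, so $t_i=T|C_i$. By Lemma 7 and downward induction, $U_i=T|V_i$ for all $i\le n-2$.

(b) Let $Q$ be a narrow quartet with first vertex $v_i$, so that $Q\subseteq C_i$. The binary tree $T_q=U_1$ resolves $Q$. By Lemma 5(a), the trees $U_1,\dots,U_i$ and $t_i$ all resolve $Q$ in the same way. Since $t_i$ is a restriction of a Buneman Tree, this is the resolution chosen by the FPM, and hence the one in $T$. Now apply Lemma 6. ∎

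### 3.2. Phase II

DCM–Buneman outputs a candidate $T_q$ with the greatest number of internal edges, breaking ties in favor of the largest $q$. A tree or forest on $S$ has at most $n-3$ internal edges, with equality exactly when it is a binary tree.

### 3.3. Guarantees

The next theorem is Theorem 6 of HNW. It is deterministic, and holds for any symmetric matrix $d$ with zero diagonal and entries in $[0,\infty]$.

**Theorem 2.** *If $\varepsilon(W+3f/2)<f/2$, then DCM–Buneman returns $T$.*

**Proof.** Let $p$ be the largest entry of $d$ that is at most $W+f/2$. Each pair in a narrow quartet has error less than $f/2$, and so has $d_{ij}\le p$. Thus narrow quartets are cliques of $G_q$ for all $q\ge p$, and the FPM is correct on them by Lemma 2.

The hypothesis also gives

$$\mathrm{Thresh}(d,p)\subseteq\mathrm{Thresh}(\lambda,W+f)\subseteq\mathrm{Thresh}(d,W+3f/2).$$

The middle graph is triangulated by Lemma 4. By the minimality in Step 1, every edge of $G_p$ therefore has $d_{ij}\le W+3f/2$, and so has error less than $f/2$. Lemma 2 and Theorem 1(a) give $T_p=T$.

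Since $T_p$ is binary, Phase II selects a binary $T_q$ with $q\ge p$. By Theorem 1(b), this tree is $T$. ∎

We can now prove the main theorem of HNW (their Theorem 7), together with their bound for almost all trees.

**Theorem 3.** *DCM–Buneman is fast converging for the Jukes–Cantor model. More precisely, let $0<f\le g$ and $0<\delta<1$, and put $C=e^{15g}(1-e^{-2f/3})^{-2}$. For a binary model tree on $n\ge4$ leaves with edge lengths in $[f,g]$, the method returns $T$ with probability at least $1-\delta$ whenever*

$$k\ge C\,n^{8g}\ln(n^2/\delta).$$

*For all but a fraction $16/n$ of the binary topologies on $S$, and every choice of edge lengths in $[f,g]$, the same holds whenever*

$$k\ge C\,(4\log_2n)^{8g}\ln(n^2/\delta).$$

**Proof.** Let $R=W+3f/2$. By Lemma 3, $R\le(2h+\frac{11}2)g$. Since $e^{16/3}<2^8$, we get $e^{8R/3}\le e^{15g}(2^h)^{8g}$. By Lemma 1 and Theorem 2, it therefore suffices that

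$$k\ge C\,(2^h)^{8g}\ln(n^2/\delta).$$

The two bounds on $2^h$ in Lemma 3 finish the proof. ∎

## 4. RELATED WORK

The algorithm and the fast convergence theorem are due to HNW. We have kept their chain of threshold graphs in the proof of Theorem 2, and Theorem 1(b) follows the idea of their Theorem 5. Lemma 4 appears in their paper, where it is proved by representing the graph with intersecting subtrees (see Buneman, 1974).

Short quartets, the uniqueness theorem, and the link between depth and sequence length come from Erdős *et al.* (1999a,b). The induction in Lemma 6, which deletes the farther of two sibling leaves, is a version of their argument. Lemmas 1 and 2 are standard. Lemma 3 is an elementary substitute for their depth estimates. The parameter $h$ is known as the maximum protection number, and Heuberger *et al.* (2023) determine its distribution much more precisely.

Our contribution is the proof of Lemma 7, which takes the place of the proof of Theorem 4 in HNW. Its ingredients are familiar. The amalgamation of two trees that agree on their common leaves is studied by Gordon (1986) for rooted trees and by Böcker *et al.* (2000). Extending a locally consistent object along an elimination ordering is a standard use of chordality, for example in Beeri *et al.* (1983). We have not seen these ideas combined with the uniqueness theorem to analyze the strict consensus merger.

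Fast convergence has also been proved for other algorithms. These include the Short Quartet Methods of Erdős *et al.* (1999a,b), later variants of DCM (Warnow *et al.*, 2001; Lagergren, 2002), methods based on distorted metrics (Mossel, 2007; Daskalakis *et al.*, 2011), and incremental tree building (Zhang *et al.*, 2019). Several of them run in polynomial time. Their analyses use their own rules for assembling or selecting a tree, whereas Theorems 2 and 3 concern the original rules of DCM–Buneman.

Our argument shares two limits with the original. It uses the optimal triangulation in Step 1, so it does not cover the greedy version that HNW ran in their experiments. It also gives no bound on the number of edges lost when the sequences are too short for complete accuracy.

## REFERENCES

Beeri, C., Fagin, R., Maier, D., and Yannakakis, M. 1983. On the desirability of acyclic database schemes. *J. ACM* 30, 479–513.

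Böcker, S., Bryant, D., Dress, A.W.M., and Steel, M.A. 2000. Algorithmic aspects of tree amalgamation. *J. Algorithms* 37, 522–537.

Buneman, P. 1971. The recovery of trees from measures of dissimilarity, 387–395. In *Mathematics in the Archaeological and Historical Sciences*. Edinburgh University Press.

Buneman, P. 1974. A characterization of rigid circuit graphs. *Discrete Math.* 9, 205–212.

Daskalakis, C., Mossel, E., and Roch, S. 2011. Phylogenies without branch bounds: Contracting the short, pruning the deep. *SIAM J. Discrete Math.* 25, 872–893.

Erdős, P.L., Steel, M.A., Székely, L.A., and Warnow, T. 1999a. A few logs suffice to build (almost) all trees I. *Random Struct. Algorithms* 14, 153–184.

Erdős, P.L., Steel, M.A., Székely, L.A., and Warnow, T. 1999b. A few logs suffice to build (almost) all trees II. *Theor. Comput. Sci.* 221, 77–118.

Golumbic, M. 1980. *Algorithmic Graph Theory and Perfect Graphs.* Academic Press, New York.

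Gordon, A.D. 1986. Consensus supertrees: The synthesis of rooted trees containing overlapping sets of labeled leaves. *J. Classif.* 3, 335–348.

Heuberger, C., Selkirk, S.J., and Wagner, S. 2023. The distribution of the maximum protection number in simply generated trees. arXiv:2305.09427.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* 58, 13–30.

Huson, D.H., Nettles, S.M., and Warnow, T.J. 1999. Disk-covering, a fast-converging method for phylogenetic tree reconstruction. *J. Comput. Biol.* 6, 369–386.

Jukes, T., and Cantor, C. 1969. Evolution of protein molecules, 21–132. In Munro, H., ed., *Mammalian Protein Metabolism.* Academic Press, New York.

Lagergren, J. 2002. Combining polynomial running time and fast convergence for the disk-covering method. *J. Comput. Syst. Sci.* 65, 481–493.

Mossel, E. 2007. Distorted metrics on trees and phylogenetic forests. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 4, 108–116.

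Warnow, T. 2018. Supertree construction: Opportunities and challenges. arXiv:1805.03530.

Warnow, T., Moret, B.M.E., and St. John, K. 2001. Absolute convergence: True trees from short sequences. *Proc. 12th ACM-SIAM Symp. Discrete Algorithms*, 186–195.

Zhang, Q., Rao, S., and Warnow, T. 2019. Constrained incremental tree building: New absolute fast converging phylogeny estimation methods with improved scalability and accuracy. *Algorithms Mol. Biol.* 14, 2.
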